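# Fine Grids Can Miss Multidimensional Bunching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether bunching in an optimal tax problem is recovered by solving the problem on finer and finer grids of types. With one skill it is, wherever the multiplier on the convexity constraint is positive. With two skills it need not be. We study a class of smooth economies with linear consumption utility, Pareto weights, identical firms, and parallel (blunt) bunches. For every $\varepsilon>0$ and every sufficiently small fixed multiplier, a residual set of grid aspect ratios has the following property. Along a sequence of ever finer grids, at most $\varepsilon$ of all workers share an allocation with anyone at a nonvanishing distance. If the multiplier tends to zero like any power of the mesh, the share of workers who have the same allocation as anyone at all tends to zero along such a sequence. In both cases the continuum economy bunches a positive share of workers that does not depend on the multiplier. Counting approximate ties with a suitable tolerance recovers this share.

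## 1 Introduction

We show that the bunches of a multidimensional tax problem can be absent from arbitrarily fine finite approximations of that problem. The optimal allocations converge, but the relation "these two workers receive the same allocation" does not.

The question matters because multidimensional tax problems are solved on grids. Boerma, Tsyvinski, and Zimin (2025), henceforth BTZ, develop a theory for a continuum of cognitive and manual skills and compute the optimum for $200\times200$ types. They find that 10.4 percent of workers are bunched, often with distant workers. Their *blunt* bunches collect all workers with the same skill index and run from one edge of the type space to another. To read such a computation as a statement about the continuum, one needs bunching to be stable under discretization. With one skill it is (Proposition 2).

Our first result is that long bunches break up in a fixed economy. We consider families of economies that have the same optimal allocation and differ in the strength $\beta$ of the multiplier on the convexity constraint. When $\beta$ is small, there are arbitrarily fine regular grids on which almost every worker is either separated or bunched only with workers at a vanishing distance. Under a geometric condition on the bunching region, this happens in part of that region for every $\beta$.

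Our second result concerns ties at any distance. Let the mesh be $1/n$ and let $\beta\le n^{-\kappa}$ for some $\kappa>0$. Then there is a sequence of grids on which the share of bunched workers tends to zero. With one skill, any multiplier much larger than $n^{-1/2}$ is detected.

The grid economies sample the density and the welfare weights in the usual way, and they impose all incentive constraints. The cause is arithmetic. Bunches break up when their slope, measured in grid steps, is close to a rational number but not too close. For a residual set of slopes this occurs at infinitely many meshes.

The results have limits. The residual set may have Lebesgue measure zero, and we do not treat bunches whose slopes vary. For fixed $\beta$ we do not rule out ties between very close types. The theorems concern exact ties. BTZ use a numerical tolerance and two further diagnostics, and we do not claim that their estimate is wrong. Proposition 3 gives a range of tolerances that is valid in our setting.

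**Literature.** Rochet and Choné (1998) show that bunching is robust in multidimensional screening, and they extend the ironing of Mussa and Rosen (1978). Lions (1998) represents the multiplier on convexity as a matrix. McCann, Rankin, and Zhang (2026) describe blunt and targeted bunching for $C^{1,1}$ solutions of the monopolist's problem on squares. These papers study the continuum.

Carlier, Lachand-Robert, and Maury (2001) and Ekeland and Moreno-Bromberg (2010) prove that discrete solutions converge. The latter use essentially our discretization. Carlier, Dupuis, Rochet, and Thanassoulis (2024) give an algorithm for the finite problem, and Heathcote and Tsujiyama (2021) study coarse grids with one skill. Choné and Le Meur (2001) show that conforming finite elements can converge to the wrong function, whereas our grid solutions converge to the right one. Lundy and Fu (2020) show that mechanisms on discrete type spaces need not extend to the convex hull. We know of no earlier result on whether multidimensional bunches converge.

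The closest work is Mirebeau (2016), who shows that the arithmetic of the grid governs which convexity constraints are needed. We use the parallelogram inequalities that appear there and in discrete convex analysis (Murota, 2003). We also adapt the difference quotient method of Nirenberg (1955) and a pointwise inequality in the style of Hajłasz (1996).

## 2 Environment

We use the utility allocations of BTZ, with linear consumption utility as in their calibration. We take firms to be identical and introduce Pareto weights.

**Workers.** A worker has type $\theta=(\theta_c,\theta_m)$ in a compact rectangle $P$ with sides parallel to the axes. In the notation of BTZ, $\theta=-p$, so higher types are more skilled. A worker who consumes $c$ and delivers tasks $x=(x_c,x_m)$, measured in disutility units, has utility $c+\theta\cdot x$. Tasks lie in a compact box $X$. The density of types is $\pi$.

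**Technology.** Output per worker is $w(x)$, where $w$ is smooth with a negative definite Hessian near $X$. The technology of BTZ is
$$w(x)=\tfrac12\big(x_c^{2/\rho}+x_m^{2/\rho}\big),\qquad \rho>2. \tag{1}$$

**Welfare.** The planner weights utilities by a density $g\ge0$ with $\int g=\int\pi=1$. The Pareto weight of a type is $g/\pi$.

## 3 Planning Problem

The planner chooses indirect utilities $v$ and tasks $x\in X$ to maximize revenue plus welfare,
$$\int \Big(\pi\,\big(w(x)+\theta\cdot x-v\big)+g\,v\Big)\,d\theta, \tag{2}$$
subject to $v(\theta')\ge v(\theta)+x(\theta)\cdot(\theta'-\theta)$ for all types $\theta,\theta'$.

### 3.1 Continuum Economy

Let $\eta=(1,1)/\sqrt2$ and $\xi=(1,-1)/\sqrt2$. The skill index is $\eta\cdot\theta$, and bunches run along $\xi$. Call a smooth function $\chi\ge0$ on $\mathbb R^2$ *tame* if, for every $j$ and every $\epsilon\in(0,1)$, it satisfies $|D^j\chi|\le C\chi^{1-\epsilon}$ on bounded sets. Functions that vanish like $e^{-1/t}$ are the standard example.

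**Definition.** A *regular family* consists of functions $\pi$, $m$ and $u$ with the following properties.

1. The functions $\pi$ and $m$ are tame and vanish outside $P$. The density $\pi$ is positive inside $P$, and $B=\{m>0\}$ is nonempty.
2. We have $u(\theta)=F(\eta\cdot\theta)+G(\theta)$, where $F$ is smooth, $G$ is tame, $mG=0$, and $B\cup\{G>0\}$ covers almost all of $P$.
3. On $P$, the gradient $\nabla u$ is interior to $X$, and $D^2u\succeq c\,(\eta\eta^T+G\,I)$ for a constant $c>0$.
4. The wedge $b=\theta+\nabla w(\nabla u)$ satisfies $b\cdot\eta>0$ on the closure of $B$.

A number $\beta>0$ is *admissible* if
$$g=\pi+\operatorname{div}(\pi b)-\beta\,m_{\xi\xi} \tag{3}$$
is nonnegative. Economy $\beta$ has density $\pi$ and welfare density $g$.

Equation (3) is the global optimal tax formula of BTZ, with Pareto weights and Kuhn–Tucker matrix $\beta m\,\xi\xi^T$. It implies that $\nabla u$ is the unique optimal task allocation. Indeed, (2) is strictly concave in tasks, and its derivative at $u$ toward any feasible convex $v$ is $-\beta\int m\,v_{\xi\xi}\le0$.

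Every worker in $B$ is bunched with a segment of workers who have the same index. No worker with $G>0$ is bunched. The share of bunched workers is therefore $\int_B\pi>0$ for every $\beta$.

**Proposition 1.** *Existence.* Let $w$ be given by (1), and let the interior of $X\subset(0,\infty)^2$ meet the diagonal. There is a regular family in which all small $\beta>0$ are admissible and $B$ is the part of the interior of $P$ cut off by an elliptic arc. Near the lowest type, the bunches run from one edge of $P$ to another.

The proof is in Appendix A.7. The Pareto weights in this example are unbounded near the edges of $P$.

### 3.2 Grid Economy

For a mesh $h$ and an aspect ratio $a>0$, let $\Lambda=h\mathbb Z\times ah\mathbb Z$. The grid types are the points of $\Lambda$ inside $P$. Their population and welfare masses are proportional to $\pi(\theta)$ and $g(\theta)$, with equal totals. The planner maximizes the sum corresponding to (2), subject to all incentive constraints between grid types. The optimal task allocation is unique by strict concavity.

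**Definition.** A grid type is *$\delta$-bunched* if it receives the same tasks as a grid type at distance greater than $\delta$. The population share of these types in economy $\beta$ is $S_\beta(h,a;\delta)$.

Thus $S_\beta(h,a;0)$ is the share of all bunched workers, and $\delta>0$ selects nonlocal bunching.

## 4 Characterization

### 4.1 One Skill

We begin with the benchmark. Let $P$ be an interval. Let $\pi$ and $m\ge 0$ be smooth and supported in $P$, with $\pi>0$ inside $P$. Let $u$ be smooth and convex, with $u'$ interior to $X$ and $mu''=0$. Suppose that $g=\pi+(\pi b)'-\beta m''\ge0$.

**Proposition 2.** *Ironing Survives.* There is a constant $C$ such that the grid types $\theta$ and $\theta+h$ receive the same tasks whenever $\beta m(\theta)>C\sqrt h$.

The proof is in Appendix A.2. On every sufficiently fine grid, each compact interval on which $m>0$ lies in a single bunch.

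### 4.2 Two Skills

A set is residual if it contains a countable intersection of dense open sets.

**Theorem 1.** *Bunches Break Up.* Fix a regular family and $\varepsilon>0$.

(a) There is $\beta_0>0$ such that the following holds for each admissible $\beta<\beta_0$. For every $a$ in a residual subset of $(0,\infty)$, there are integers $n_j\to\infty$ with
$$\limsup_{j\to\infty}S_\beta(1/n_j,a;\delta)\le\varepsilon\qquad\text{for every }\delta>0 .$$
For a suitable $\gamma>0$, the same bound holds along all $n$ for the grids with steps $1/n$ and $1/(n+\lfloor\gamma\sqrt n\rfloor)$.

(b) Suppose that $B$ is convex and has a supporting line, at a point inside $P$, that is not parallel to $\xi$. Then for every admissible $\beta$ there is a square $Q\subset B$ such that the conclusions of (a) hold for the $\delta$-bunched fraction of the workers in $Q$.

**Theorem 2.** *Bunching Disappears.* Fix a regular family, $\kappa>0$, and admissible numbers $\beta_n\le n^{-\kappa}$. For every $a$ in a residual subset of $(0,\infty)$,
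$$\liminf_{n\to\infty}S_{\beta_n}(1/n,a;0)=0 .$$

The proofs are in Appendices A.5 and A.6. The family in Proposition 1 satisfies the condition in Theorem 1(b).

We now explain the argument. When $a$ is close to a rational number, the grid splits into rows that are nearly parallel to the bunches. Let $d$ be the distance between rows, and let $K\sqrt d$ be the angle between rows and bunches.

A long bunch cannot follow a row when $K$ is large. The continuum allocation changes along a row at a rate of order $K\sqrt d$, while the grid allocation differs from it only by order $\sqrt d$.

A long bunch must therefore cross rows at a shallow angle. When $\beta K^2$ is small, most workers face a binding incentive constraint that crosses the rows at a much steeper angle. Our main estimate shows that the same constraint almost binds at all nearby types. A bunch crossed by such constraints must be thick. It would then give almost the same tasks to workers with distinct skill indices, and the same estimate rules this out.

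Both requirements on $K$ can be met when $\beta$ is small. Every rational aspect ratio supplies such a window at every fine mesh, which gives the residual set.

### 4.3 Measuring Bunching

Approximate ties recover the continuum share. Let $\tilde S_\beta(h,a;\delta)$ be the share of workers whose tasks are within $\varepsilon_h$ of the tasks of some grid type at distance greater than $\delta$.

**Proposition 3.** *Consistent Measurement.* Fix a regular family, an admissible $\beta$, and $a>0$. If $\varepsilon_h\to0$ and $\varepsilon_h/\sqrt h\to\infty$, then
$$\lim_{\delta\to0}\ \limsup_{h\to0}\ \Big|\tilde S_\beta(h,a;\delta)-\int_B\pi\Big|=0 .$$

The proof is in Appendix A.2.

## 5 Conclusion

With two skills, exact ties in a finite economy reflect the geometry of the grid as well as the economics of the problem. Refining the grid and imposing every incentive constraint does not remove this dependence. In the economies we study, bunching is measured consistently with a tolerance that vanishes more slowly than the square root of the mesh. Two questions remain open: whether nearly all ties can disappear for a fixed multiplier, and whether the breakup occurs for almost every aspect ratio.

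## A Proofs

Throughout, $h\to0$ and $a$ stays in a compact subset of $(0,\infty)$. Admissible values of $\beta$ are bounded, and the constants in Lemmas 1 and 2 do not depend on $\beta$. We write $\langle\chi\rangle=ah^2\sum_{\theta\in\Lambda}\chi(\theta)$. The *area* of a set of grid points is $ah^2$ times their number.

### A.1 Optimality Conditions

For smooth $\chi$ with compact support, Poisson summation gives $\langle\chi\rangle=\int\chi+O(h^{10})$. The factor that equates total population and welfare masses is therefore $1+O(h^{10})$. We drop it. This changes (A.1) below by $O(h^{10})$, which is smaller than every error we keep.

Let $(v,x)$ be a grid optimum, and let $\ell_\theta(\theta')=v(\theta)+x(\theta)\cdot(\theta'-\theta)$. Extend $v$ to $\mathbb R^2$ as the maximum of the $\ell_\theta$ over grid types. Give every other point of $\Lambda$ the tasks of a maximizer. Then $v$ is convex and uniformly Lipschitz, and $x(\theta)\in\partial v(\theta)\cap X$ on $\Lambda$. Normalize $v=u$ at a fixed point of $P$. Near $P$, set
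$$W=v-u,\qquad \zeta=x-\nabla u,\qquad N=\nabla w(\nabla u)-\nabla w(x).$$
Then $N\cdot\zeta\ge c|\zeta|^2$ and $|N|\le C|\zeta|$. For any pair $(\varphi,\psi)$ and $z\in\Lambda$, define
$$\sigma[\varphi,\psi](\theta,z)=\varphi(\theta+z)-\varphi(\theta)-\psi(\theta)\cdot z,\qquad \mathcal D(\varphi,\psi)=\langle\pi b\cdot\psi+(g-\pi)\varphi\rangle .$$
The slack $\sigma=\sigma[v,x]$ is nonnegative on $\Lambda\times\Lambda$.

The incentive constraints are linear, so they have multipliers $\lambda(\theta,z)\ge0$ with $\lambda\sigma=0$. For every bounded $(\varphi,\psi)$ with $\psi\in X$ at the grid types, the Kuhn–Tucker conditions give
$$\sum\lambda\,\sigma[\varphi,\psi]\le\langle\pi N\cdot(\psi-x)\rangle-\mathcal D(\varphi-v,\psi-x). \tag{A.1}$$
Where $x(\theta)$ is interior to $X$, they also give
$$\sum_z\lambda(\theta,z)\,z=ah^2\pi(\theta)\,\big(b(\theta)-N(\theta)\big). \tag{A.2}$$

We need one quadrature estimate. For a smooth vector field $q$ and a smooth function $\mu$ supported in a fixed bounded set,
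$$\big\langle q\cdot x+(\operatorname{div}q-\beta\mu_{\xi\xi})\,v\big\rangle=-\beta\int\mu\,v_{\xi\xi}+O\big(h\|q\|_{C^2}+h\|\mu\|_{C^3}\big). \tag{A.3}$$
To see this, note that $x_c(\theta)$ differs from the forward difference quotient of $v$ by at most $x_c(\theta+(h,0))-x_c(\theta)$. These increments are nonnegative, and their sum along each horizontal line is at most $\operatorname{diam}X$. The same holds for $x_m$ along vertical lines. We may thus replace $x$ by difference quotients, sum by parts, and compare a Lipschitz Riemann sum with its integral. The estimate also holds for $(u,\nabla u)$, and for any locally Lipschitz convex function with a selection of subgradients.

**Lemma 1.**

1. We have $\mathcal D(W,\zeta)\le Ch$ and $\langle\pi|\zeta|^2\rangle+\beta\int m\,v_{\xi\xi}+\sum\lambda\,(\eta\cdot z)^2\le Ch$.
2. For convex $\varphi\in C^{1,1}$, we have $\sum\lambda\,\sigma[\varphi,\nabla\varphi]\le\beta\int m\,\varphi_{\xi\xi}+C_\varphi\sqrt h$.
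3. We have $v\to u$ uniformly on $P$, and $\partial v\to\nabla u$ uniformly on compact subsets of its interior.

*Proof.* By (3), (A.3) and $mu_{\xi\xi}=0$,
$$\mathcal D(W,\zeta)=-\beta\int m\,v_{\xi\xi}+O(h).$$
Part 1 follows from (A.1) applied to $(u,\nabla u)$, because $\sigma[u,\nabla u]\ge c(\eta\cdot z)^2$.

For part 2, apply (A.1) to $u+s\varphi$ and its gradient, with $s>0$ small and fixed. Then use part 1 and (A.3).

By (A.3) with $\mu=0$ and part 1, every uniform limit of $v$ has gradient $\nabla u$ inside $P$. Part 3 follows by convexity. ∎

### A.2 Propositions 2 and 3

The bound $\langle\pi|\zeta|^2\rangle\le Ch$ holds with one skill by the same proof. Suppose that $x(\theta)<x(\theta+h)$. Then $v$ has a kink of this size at some $\theta^*\in[\theta,\theta+h]$. Let $\varphi=(\cdot-\theta^*)_+$, and let $\psi$ be the indicator of the types at or above $\theta+h$. For small $s>0$, the pair $(v-s\varphi,x-s\psi)$ is feasible. By (A.1) and (A.3),
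$$0\le \mathcal D(\varphi,\psi)-\langle\pi N\psi\rangle=-\beta m(\theta^*)+O(\sqrt h).$$
This proves Proposition 2.

For Proposition 3, fix a compact subset of $B$ and a small $\delta$. Let $\tau\in\Lambda$ be nearest to $2\delta\xi$. On this compact set,
$$|x(\theta+\tau)-x(\theta)|\le|\zeta(\theta+\tau)|+|\zeta(\theta)|+Ch .$$
By Lemma 1, the right side is below $\varepsilon_h$ outside an area $o(1)$.

Next let $\theta$ lie in a compact subset of $\{G>0\}\cap\operatorname{int}P$. Suppose that a type at distance greater than $\delta$ has tasks within $\varepsilon_h$ of $x(\theta)$. Then the slope of $v$ varies by at most $\varepsilon_h$ along the segment between the two types. For small $h$, this contradicts Lemma 1(3) and the strong convexity of $u$ near $\theta$. Exhausting both regions by finite unions of squares proves the proposition. ∎

### A.3 Translation Estimate

**Lemma 2.** Uniformly over $\tau\in\Lambda$ with $|\tau|\le h^{1/5}$,
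$$\big\langle\pi\,|\zeta(\cdot+\tau)-\zeta|^2\big\rangle+\sum\lambda(\theta,z)\,\sigma(\theta+\tau,z)\le h^{1-o(1)}|\tau|^2 .$$

*Proof.* If $\chi$ is tame, then $\chi^\epsilon$ is locally Lipschitz, so $\chi(\theta')\le C(\chi(\theta)+|\theta'-\theta|^{1/\epsilon})$. Also $\chi^{1-\epsilon}\le h^{-20\epsilon}\chi+h^{20(1-\epsilon)}$. Since $\epsilon$ is arbitrary, for each $j$ we get
$$|D^j\chi(\theta')|\le h^{-o(1)}\big(\chi(\theta)+h^{10}\big)\qquad\text{when }|\theta'-\theta|\le h^{1/5}. \tag{A.4}$$

Let $\tau\neq0$. Write $\Delta\chi=\chi(\cdot+\tau)-\chi$ and $\Delta_2\chi=\chi(\cdot+\tau)+\chi(\cdot-\tau)-2\chi$. Fix $\epsilon\in(0,1/5)$ and put
$$s=h^{-\epsilon}|\tau|^2,\qquad \tilde u=u+h^5|\theta|^2-\frac{\Delta_2u}{4s}.$$
By (A.4) for $G$, the Hessian of $\Delta_2u/(4s)$ is at most $h^{\epsilon-o(1)}(\eta\eta^T+(G+h^{10})I)$. Its gradient is $O(h^\epsilon)$. For small $h$, therefore, $\tilde u$ is convex on $P$ and has its gradient in $X$.

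Apply (A.1) to
$$\varphi=\big(\tfrac12-s\big)v+\tfrac14v(\cdot+\tau)+\tfrac14v(\cdot-\tau)+s\tilde u ,$$
with the same convex combination of tasks. Here $\varphi-v=\frac14\Delta_2W-sW+sh^5|\theta|^2$. Using $\mathcal D(W,\zeta)\le Ch$ and $N\cdot\zeta\ge0$, we obtain
$$\sum\lambda(\theta,z)\,\sigma(\theta+\tau,z)\le\langle\pi N\cdot\Delta_2\zeta\rangle-\mathcal D(\Delta_2W,\Delta_2\zeta)+Csh. \tag{A.5}$$

In the second term on the right, move $\Delta_2$ onto the coefficients. Apply (A.3) with $q=\Delta_2(\pi b)$ and $\mu=\Delta_2m$, whose norms are $O(|\tau|^2)$. This gives
$$-\mathcal D(\Delta_2W,\Delta_2\zeta)=\beta\int\Delta_2m\,(v_{\xi\xi}-u_{\xi\xi})+O(h|\tau|^2)\le h^{1-o(1)}|\tau|^2 .$$
The inequality uses (A.4) for $m$, Lemma 1(1), and $mu_{\xi\xi}=0$.

For the first term, summation by parts gives
$$\langle\pi N\cdot\Delta_2\zeta\rangle=-\langle\pi\,\Delta N\cdot\Delta\zeta\rangle-\langle\Delta\pi\,N(\cdot+\tau)\cdot\Delta\zeta\rangle .$$
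View $N=\nabla w(\nabla u)-\nabla w(\nabla u+\zeta)$ as a function of $\zeta$ and $\nabla u$. Changing first $\zeta$ and then $\nabla u$ shows that
$$\Delta N\cdot\Delta\zeta\ge c|\Delta\zeta|^2-C|\tau|\,|\zeta(\cdot+\tau)|\,|\Delta\zeta| .$$
By (A.4) for $\pi$ and Lemma 1(1), we have $|\Delta\pi|\le h^{-o(1)}|\tau|(\pi+h^{10})$ and $\langle\pi|\zeta(\cdot+\tau)|^2\rangle\le h^{1-o(1)}$. Young's inequality yields
$$\langle\pi N\cdot\Delta_2\zeta\rangle\le-\tfrac c2\langle\pi|\Delta\zeta|^2\rangle+h^{1-o(1)}|\tau|^2 .$$
Insert both bounds in (A.5). The lemma follows because $\epsilon$ is arbitrary. ∎

### A.4 Tilted Grids

Fix a rational number $a_0=k/l$ in lowest terms. A sequence of grids is *tilted* if $h\to0$, $a<a_0$ and $a\to a_0$. Define the lattice vectors
$$e=(kh,-lah),\qquad f=(kh,lah).$$
Their directions $\hat e$ and $\hat f$ tend to $\xi$ and $\eta$. Write $z=z_r\hat e+z_y\hat f$. Then
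$$\eta\cdot z=(\eta\cdot\hat f)\,(z_y+\alpha z_r),\qquad \alpha=\frac{a_0-a}{a_0+a}>0 .$$
*Rows* are the sets $\theta+\mathbb Ze$ and *columns* are the sets $\theta+\mathbb Zf$, for $\theta\in\Lambda$. Adjacent rows differ in the coordinate $y$ by $d=|f|/(2kl)$, which is of order $h$. Put $K=\alpha/\sqrt d$.

The constants $c_0$ and $C_0$ below may change from line to line. They depend only on the regular family, and in particular not on $a_0$ or $\beta$.

**Lemma 3.** Along tilted grids, $\limsup\langle\pi|\zeta|^2\rangle/d\le C_0$.

*Proof.* Let $\Lambda_0=\mathbb Z\times a_0\mathbb Z$. We identify it with $\Lambda/h$ by stretching the second coordinate by $a/a_0$. Define
$$\Gamma(\theta)=\inf\Big\{\tfrac12\sum_z c_z\,z^TD^2u(\theta)z\ :\ c_z\ge0,\ \sum_z c_zz=b(\theta)\Big\},$$
where the sums run over finitely many $z\in\Lambda_0$. The axis vectors show that $\Gamma$ is bounded.

Where $G=0$, we have $D^2u=F''\eta\eta^T$. The vectors $\pm(k,-k)$ then cost nothing, and $\Lambda_0$ contains a vector with $\eta\cdot z=d_0:=\lim d/h$. Hence
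$$\Gamma\le C_0d_0\qquad\text{on }\{G=0\}. \tag{A.6}$$

*Upper bound.* Fix $\epsilon>0$. Take a nearly optimal decomposition of $b$ at one point, and add small weights on the four axis vectors. It then extends smoothly to nearby points and nearby aspect ratios. In particular, $\Gamma$ is upper semicontinuous.

Choose a continuous $\tilde\Gamma>\Gamma$ with $\int\pi\tilde\Gamma\le\int\pi\Gamma+\epsilon$. Patch local decompositions of cost below $\tilde\Gamma$ by a partition of unity, and multiply by $\pi$. This gives finitely many smooth functions $c_z\ge0$, supported in $P$ and with derivatives bounded uniformly in $h$, such that
$$\sum_zc_zz=\pi b,\qquad \tfrac12\sum_z\int c_z\,z^TD^2u\,z\le\int\pi\Gamma+\epsilon .$$
The incentive constraints give $x\cdot z\le(v(\cdot+hz)-v)/h$. Summing by parts and expanding $c_z$, we find
$$\mathcal D(v,x)\le-\beta\langle v\,m_{\xi\xi}\rangle+\frac h2\Big\langle v\sum_z(z\cdot\nabla)^2c_z\Big\rangle+O(h^2).$$

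By Lemma 1(3), and because $m_{\xi\xi}$ vanishes on $\partial P$, the Lipschitz constant of $Wm_{\xi\xi}$ tends to zero. Hence $\langle vm_{\xi\xi}\rangle=\int m\,v_{\xi\xi}+o(h)\ge-o(h)$. Also $\mathcal D(u,\nabla u)=O(h^{10})$ and $v\to u$. Therefore
$$\mathcal D(W,\zeta)\le h\Big(\int\pi\Gamma+\epsilon\Big)+o(h). \tag{A.7}$$

*Competitor.* Where $G>0$, the Hessian is positive definite. The set
$$\{\psi:\ \psi\cdot z\le\tfrac12z^TD^2u\,z\ \text{ for all }z\in\Lambda_0\}$$
is then a polygon with $0$ in its interior. By linear programming duality, $\Gamma$ is the maximum of $b\cdot\psi$ over this polygon. Shrink maximizers toward $0$ and patch them by a partition of unity. This gives a continuous field $\psi$, compactly supported in $\{G>0\}\cap\operatorname{int}P$ and interior to these polygons, with
$$\int\pi b\cdot\psi\ge\int_{G>0}\pi\Gamma-\epsilon .$$

The pair $(u,\nabla u+h\psi)$ is feasible for small $h$. For steps $hz$ with bounded $z$, this follows from Taylor's formula. For large $z$, it follows from the bound $\sigma[u,\nabla u](\theta,hz)\ge ch^2|z|^2$, which holds for $\theta$ in the support of $\psi$ and $\theta+hz\in P$. Now (A.1) gives
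$$\langle\pi N\cdot\zeta\rangle\le \mathcal D(W,\zeta)-h\int\pi b\cdot\psi+o(h).$$
Combine this with (A.6) and (A.7), and let $\epsilon\to0$. ∎

Call $z\in\Lambda$ *steep* if $z_y>0$ and $z_y\ge10\alpha|z_r|$.

**Lemma 4.** Let $Q\subset B$ be compact. Along tilted grids and for small $h$, the inequality
$$\sum_{z\text{ steep}}\lambda(\theta,z)\,z_y\ge c_0\,ah^2\pi(\theta)$$
holds for all grid types in $Q$, outside a set of mass at most $C_0K^2\sum_{\theta\in Q}\sum_z\lambda|z|^2$.

*Proof.* By (A.2), Lemma 1(3) and the positivity of $b\cdot\eta$, we have $\sum_z\lambda z_y\ge2c_0ah^2\pi$ on $Q$. If $z_y>0$ and $z$ is not steep, then $z_y\le z_y^2/d\le100K^2z_r^2$. Markov's inequality gives the result. ∎

### A.5 Theorem 1

**Lemma 5.** Fix $\beta$, and consider tilted grids along which $K$ converges to a positive finite limit, also written $K$. Let $Q$ be a closed square of side $R$, with sides parallel to $\xi$ and $\eta$, whose concentric triple $3Q$ lies in $B$. Put $V(Q)=\limsup\sum_{\theta\in Q}\sum_z\lambda|z|^2$. Then, for every $\delta>0$,
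$$\limsup\ \operatorname{area}\{\theta\in Q:\theta\text{ is }\delta\text{-bunched}\}\le\frac{C_0}{\min_{3Q}\pi}\Big(K^2V(Q)+\frac1{K^2R^2}\Big).$$

*Proof.* We may assume $\delta<R/10$. Note that $\alpha$ is of order $\sqrt h$. We discard types whose total area satisfies the stated bound, and we show that no remaining type is $\delta$-bunched.

**Step 1: Rows.** Consider the rows that meet $Q$, restricted to $2Q$. As measures, $v_{rr}\le2v_{\xi\xi}+C\alpha^2v_{\eta\eta}$. Lemma 1 thus gives $\int_{3Q}v_{rr}=O(h)$. Also $u_{rr}=O(h)$ on $3Q$. So the uniform distance of $W$ from an affine function, along a line parallel to $e$, is $O(h)$ on average over such lines. The same holds on average over rows, because $W$ is Lipschitz and $d=O(h)$.

Let $j=\lceil h^{-3/4}\rceil$. The subgradient inequalities along a column give
$$\frac{W(\theta+jf)-W(\theta)}{j|f|}=\frac1j\sum_{i=0}^{j-1}\zeta(\theta+if)\cdot\hat f+O(1/j).$$
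In mean, the left side is within $O(h^{3/4})$ of a function $A$ that is affine along each row. By Lemma 2, the right side is within $h^{3/4-o(1)}$ of $\zeta(\theta)\cdot\hat f$ in mean square. So the mean of $|\zeta\cdot\hat f-A|$ is at most $h^{3/4-o(1)}$.

Discard the rows on which this mean exceeds $h^{5/8}$. Their area is $o(1)$. Let $c_1>0$ be a lower bound for $F''(\eta\cdot\theta)$ on $B$, and discard the rows on which the slope of $A$ exceeds $c_1\alpha/4$ in absolute value. On each newly discarded row, the mean of $|\zeta|^2$ is at least $c_0\alpha^2R^2$. By Lemma 3, these rows have area at most $C_0/(K^2R^2\min_{3Q}\pi)+o(1)$.

**Step 2: Direction of a bunch.** Call a column *good* if $\sum|\zeta(\cdot+f)-\zeta|^2\le h^{3/4}|f|$, where the sum runs over its points in $3Q$. By Lemma 2, the other columns have area $o(1)$ in $3Q$. By Cauchy–Schwarz, the values of $\zeta$ at two points of a good column at distance $Y$ differ by at most
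$$h^{3/8}\sqrt Y\le h^{1/8}Y+h^{5/8}.$$

Call a point *good* if its column is good and $|\zeta\cdot\hat f-A|\le h^{9/16}$ at that point. The other points have area $o(1)$. After discarding a further area $o(1)$, every remaining $\theta\in Q$ is good. Its row also contains good points $\theta+r^\pm\hat e$ with $\pm r^\pm\in[\delta/4,\delta/2]$.

Suppose that such a $\theta$ is $\delta$-bunched. Then $v=\ell_\theta$ on a segment $\mathcal I$ of length $\delta$ that starts at $\theta$, and $x(\theta)$ is a subgradient at every point of $\mathcal I$. By Lemma 1(3), the direction of $\mathcal I$ tends to $\pm\xi$. So $\mathcal I$ contains a point $\theta+r\hat e+Y\hat f$ with $r\in\{r^+,r^-\}$ and $Y=o(1)$.

By monotonicity of subgradients, $x(\theta)\cdot\hat f$ lies between the values of $x\cdot\hat f$ at the two adjacent points of the column through $\theta+r\hat e$. Since $x=F'\eta+\zeta$ on $3Q$, we obtain
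$$c_1|Y+\alpha r|\le\tfrac14c_1\alpha|r|+o(|Y|)+o(\alpha).$$
Thus $\mathcal I$ is parallel to $\hat e-\alpha'\hat f$ for some $\alpha'\in[\alpha/2,2\alpha]$.

**Step 3: A constraint that almost binds at all nearby types.** Let
$$T=\{\tau\in\Lambda:\ |\tau_r|\le h^{0.47},\ |\tau_y|\le h^{0.97}\}.$$
This set has $O(h^{-0.56})$ elements. Lemma 2 gives
$$\sum\lambda(\theta,z)\sum_{\tau\in T}\sigma(\theta+\tau,z)\le h^{1.38-o(1)} .$$
So the pairs $(\theta,z)$ with $0<z_y\le h^{0.99}$ and inner sum above $h^{2.1}$ contribute at most $h^{0.27-o(1)}$ to $\sum\lambda z_y$. By Lemma 1, the steep pairs with $z_y>h^{0.99}$ contribute at most $Ch^{-0.99}\sum\lambda(\eta\cdot z)^2=o(1)$.

Discard the exceptional set of Lemma 4 and a further area $o(1)$. Every remaining $\theta$ then has a steep $z$ with
$$z_y\le h^{0.99},\qquad \sigma(\theta+\tau,z)\le h^{2.1}\quad\text{for all }\tau\in T. \tag{A.8}$$
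By Lemma 2, discarding an area $h^{0.24-o(1)}$ also ensures that
$$|\zeta(\theta+\tau+f)-\zeta(\theta+\tau-f)|\le h^{1.1}\quad\text{for all }\tau\in T. \tag{A.9}$$

**Step 4: Contradiction.** Suppose that a remaining $\theta$ is $\delta$-bunched, with $\mathcal I$, $\alpha'$ and $z$ as above. The function $\Phi=v-\ell_\theta$ is convex and nonnegative, and it vanishes on $\mathcal I$. Measure displacement from the line of $\mathcal I$ by the linear form $t(p)=p_y+\alpha'p_r$. Since $z$ is steep, $t(z)\ge0.8d$ and $|z|=O(h^{0.49})$.

Choose $\omega\in z+2\Lambda$ that points from $\theta$ along $\mathcal I$, with $|\omega_y|\in\{d,2d\}$ and $|\omega_r+\omega_y/\alpha'|\le|e|$. Then $|\omega|$ is of order $h^{1/2}$, and $t(\omega)=O(h^{3/2})$. The vectors $z_1=(z+\omega)/2$ and $z_2=(z-\omega)/2$ belong to $\Lambda$. For every $p\in\Lambda$,
$$\Phi(p+z)-\Phi(p+z_1)-\Phi(p+z_2)+\Phi(p)=\sigma(p,z)-\sigma(p,z_1)-\sigma(p,z_2)\le\sigma(p,z).$$

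Put $\bar\theta=\theta+\lceil h^{-0.02}\rceil\omega$ and $L=13kl$. Sum the last inequality over $p=\bar\theta+iz_1+i'z_2$ with $-L\le i,i'<L$. These points lie in $\theta+T$, and the sum telescopes. By (A.8),
$$E:=\Phi(\bar\theta+Lz)+\Phi(\bar\theta-Lz)\le\Phi(\bar\theta+L\omega)+\Phi(\bar\theta-L\omega)+4L^2h^{2.1}. \tag{A.10}$$

The distance from $\theta$ to $\bar\theta$ is of order $h^{0.48}$, and $t(\bar\theta-\theta)=o(h)$. The points $\bar\theta\pm Lz$ lie on opposite sides of $\mathcal I$, with displacements of at least $5|f|$.

Let $p$ be any of the four points $\bar\theta\pm L\omega$ and $\bar\theta\pm2f$. For a suitable sign, we can write
$$p=\mu\,(\bar\theta\pm Lz)+(1-\mu)\,p',\qquad 0\le\mu\le\tfrac12,$$
with $p'$ on the line of $\mathcal I$. The point $p'$ is within $O(h^{0.49})$ of $\bar\theta$, so it belongs to $\mathcal I$. Hence $\Phi(p)\le\mu E$.

For $p=\bar\theta\pm L\omega$ we have $\mu=o(1)$, so (A.10) gives $E=O(h^{2.1})$. The points $\bar\theta\pm2f$ then give
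$$v(\bar\theta+2f)+v(\bar\theta-2f)-2v(\bar\theta)\le E=O(h^{2.1}).$$
By the subgradient inequalities, the left side is at least $\big(x(\bar\theta+f)-x(\bar\theta-f)\big)\cdot f$. By (A.9), this is at least $ch^2$, which is a contradiction. ∎

*Proof of Theorem 1(a).* Choose finitely many squares as in Lemma 5, and finitely many closed squares in $\{G>0\}\cap\operatorname{int}P$, that together carry mass above $1-\varepsilon/2$. This choice does not depend on $\beta$. By the last argument of Appendix A.2, the second group contains no $\delta$-bunched type for small $h$.

For the first group, Lemma 1(2) with $\varphi=|\theta|^2$ gives $V(Q)\le2\beta\int m$. Put $K_0=\beta^{-1/4}$. If $K\in(K_0,2K_0)$, we pass to subsequences along which $K$ converges and apply Lemma 5. It bounds the $\delta$-bunched mass of these squares by $C_\varepsilon\sqrt\beta+o(1)$, where $C_\varepsilon$ does not depend on $a_0$, $\delta$ or $\beta$. So there is $\beta_0>0$ such that, for $\beta<\beta_0$,
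$$\limsup S_\beta(h,a;\delta)<\varepsilon \tag{A.11}$$
for every $\delta>0$, every rational $a_0$, and every tilted sequence with $K\in(K_0,2K_0)$.

The grids with steps $1/n$ and $1/(n+\lfloor\gamma\sqrt n\rfloor)$ are tilted, with $a_0=1$ and $K^2\to\sqrt2\gamma^2/4$. A suitable $\gamma$ thus gives the last claim of (a).

For the first claim, let $U_j$ be the interior of the set of $a$ for which $S_\beta(1/n,a;1/j)<\varepsilon$ for some $n\ge j$. Fix a rational $a_0$. For $h=1/n$ and large $n$, the aspect ratios just below $a_0$ with $K\in(K_0,2K_0)$ form a nonempty open set, and these sets shrink to $a_0$. By (A.11), they lie in $U_j$ for all large $n$. Hence $U_j$ is open and dense. Every $a\in\bigcap_jU_j$ has the required sequence, because $S_\beta$ is nonincreasing in $\delta$. ∎

*Proof of Theorem 1(b).* Let $\theta_0$ be the point of support. Let $\nu$ be the outer unit normal of the supporting line, which is not parallel to $\eta$. Since $B$ is convex and open, for all small $R$ there is a square $Q$ as in Lemma 5 within $O(R)$ of $\theta_0$. The density $\pi$ is bounded below near $\theta_0$.

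Let $\varphi=(\nu\cdot(\theta-\theta_0)+C_1R)_+^2$, with $C_1$ so large that the bracket is at least $R$ on $Q$. For $\theta\in Q$ and $\theta+z\in P$, we have $\sigma[\varphi,\nabla\varphi]\ge cR(\nu\cdot z)^2$. Also $|z|^2\le C((\nu\cdot z)^2+(\eta\cdot z)^2)$. Lemma 1 gives
$$V(Q)\le CR^{-1}\int_{\varphi>0}m=O(R^8).$$
The last bound holds because $m$ is smooth and vanishes beyond the supporting line.

Take $K_0^2=R^{-5}$. The bound in Lemma 5 is then $O(R^3)$, while $Q$ has area $R^2$. For small $R$, inequality (A.11) therefore holds for the $\delta$-bunched fraction of the workers in $Q$. We conclude as in part (a). ∎

### A.6 Theorem 2

We may assume $\kappa\le1/2$. We show that $S_\beta(h,a;0)\to0$ along all tilted grids with $\beta\le h^\kappa$ and $K\in(h^{-\kappa/4},2h^{-\kappa/4})$. The category argument above then proves the theorem, with $U_j$ now defined by $S_{\beta_n}(1/n,a;0)<1/j$.

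Fix $\epsilon>0$. Let $Q$ be a finite union of closed squares, each contained in $B$ or in $\{G>0\}\cap\operatorname{int}P$, such that $P\setminus Q$ has area below $\epsilon$. Let $r_0$ be half the distance from $Q$ to $\partial P$. Put $t=h^{1/2-\kappa/8}$, so that $t=o(\alpha)$. Call a grid type $\theta\in Q$ *typical* if three conditions hold.

1. We have $|\zeta(\theta)|\le t$.
2. For each radius $r=2^jh\le r_0$ with $j\ge0$, the mean of $|\zeta(\theta+\tau)-\zeta(\theta)|^2$ over $\tau\in\Lambda$ with $|\tau|\le r$ is at most $t^2r^2$.
3. If $\theta\in B$, then $\sigma(\theta,z)=0$ for some steep $z$.

Apply Lemma 2 to the two axis steps and use the triangle inequality. This gives $\langle1_Q|\zeta(\cdot+\tau)-\zeta|^2\rangle\le h^{1-o(1)}|\tau|^2$ for all $|\tau|\le r_0$. Together with Lemma 1, it shows that conditions 1 and 2 fail on an area at most $h^{1-o(1)}/t^2=o(1)$. By Lemmas 1(2) and 4, condition 3 fails on an area $O(K^2(\beta+\sqrt h))=o(1)$.

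Any two typical types satisfy
$$|\zeta(\theta)-\zeta(\theta')|\le Ct|\theta-\theta'|,\qquad |\zeta(\theta'\pm e)-\zeta(\theta')|\le Cth. \tag{A.12}$$
For distant types, the first bound follows from condition 1. For close types, compare both values with the mean of $\zeta$ on the intersection of two balls of radius comparable to $|\theta-\theta'|$, using condition 2. The second bound is condition 2 at a radius comparable to $h$.

We claim that distinct typical types $\theta$ and $\theta'$ receive distinct tasks when $h$ is small. Suppose not, and put $p=\theta'-\theta$. By (A.12),
$$|\nabla u(\theta')-\nabla u(\theta)|\le Ct|p| .$$
If either type has $G>0$, the left side is at least $c|p|$, which is impossible. So both types lie in $B$. The difference of the gradients is then parallel to $\eta$, and $D^2u\succeq c\eta\eta^T$ shows that its length is at least $c|\eta\cdot p|$. Therefore $|p_y+\alpha p_r|=o(\alpha)|p|$. After exchanging the two types if necessary, $p_y\ge d$ and $|p_r|\ge p_y/(2\alpha)$.

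Take a steep $z$ with $\sigma(\theta',z)=0$. Then $v=\ell_{\theta'}$ on the triangle with vertices $\theta$, $\theta'$ and $\theta'+z$. The line through $\theta'$ parallel to $e$ meets the opposite side at a distance of at least
$$\frac{z_y|p_r|-p_y|z_r|}{p_y+z_y}\ge\frac{p_yz_y}{p_y+z_y}\Big(\frac1{2\alpha}-\frac1{10\alpha}\Big)\ge\frac d{5\alpha}>|e| .$$
So one of the points $\theta'\pm e$ is interior to the triangle and receives the tasks $x(\theta')$. But $|\nabla u(\theta'\pm e)-\nabla u(\theta')|\ge c\alpha h$, which contradicts (A.12). This proves the claim.

Each bunch thus contains at most one typical type. The number of bunched types is therefore at most twice the number of grid types that are not typical. Hence $\limsup S_\beta(h,a;0)\le2\epsilon\max\pi$, and $\epsilon$ is arbitrary. ∎

### A.7 Proposition 1

Let $\Psi''$ be the probability density on $(-\frac12,\frac12)$ proportional to $\exp(-1/(\frac14-t^2))$. Let $\Psi$ be its second primitive that vanishes for $t\le-\frac12$. Then $\Psi(t)-t=\Psi(-t)$. Tameness is preserved by products and by composition with smooth maps, and $\Psi$ is tame.

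**Allocation.** For $s\in\mathbb R^2$, put $y=s_c+s_m$ and
$$F_0=-2y+\tfrac18y^2-\tfrac52,\qquad H=F_0-\tfrac35|s|^2,\qquad U=\tfrac35|s|^2+\Psi(H)=F_0+\Psi(-H).$$
Write $\Psi'$ for $\Psi'(H)$. On $[-1,1]^2$,
$$D^2U\succeq\tfrac65(1-\Psi')I+\tfrac12\Psi'\eta\eta^T,\qquad \Psi(-H)\le C(1-\Psi').$$

Let $b_0=s-\nabla U$. Where $y\ge-1$, the inequality $|s|^2\ge y^2/2$ gives $H\le-0.675$. There $b_0=-s/5$ and $1+\operatorname{div}b_0=3/5$. Where $-2\le y\le-1$,
$$b_{0c}+b_{0m}=-\tfrac15y\,(1-\Psi')+\big(4+\tfrac12y\big)\Psi'\ge\tfrac15 .$$
Since $F_0'\le-2$ wherever $\Psi'>0$, the field $b_0$ points strictly inward on all four edges of $[-1,1]^2$.

Choose $x_0$ on the diagonal and interior to $X$. Then $D^2w(x_0)=-w_2I$ for some $w_2>0$. For small $\epsilon>0$, let $P$ be the set of types $\theta=-\nabla w(x_0)+\epsilon s$ with $s\in[-1,1]^2$, and put
$$u=x_0\cdot\theta+\frac{\epsilon^2}{w_2}U(s),\qquad G=\frac{\epsilon^2}{w_2}\Psi(-H).$$
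Then $b/\epsilon=b_0+O(\epsilon)$ in $C^1$, as a function of $s$. For small $\epsilon$, the wedge $b$ points strictly inward on $\partial P$. It satisfies $b\cdot\eta>0$ where $y\le-1$, and $1+\operatorname{div}b\ge\frac12$ where $y\ge-1$.

**Density.** The tax $\mathcal T=w(\nabla u)+\theta\cdot\nabla u-u$ satisfies $b\cdot\nabla\mathcal T=b^TD^2u\,b$. This is nonnegative on $P$ and strictly positive where $y\le-1$. Let $d_1,\dots,d_4$ be the distances to the edges of $P$. Inside $P$, set
$$\pi\propto\exp\Big(\Theta\,\mathcal T-\epsilon'\sum_i1/d_i\Big),$$
and set $\pi=0$ elsewhere. The function $b\cdot\nabla(-\sum_i1/d_i)$ is bounded below, because $b$ points inward. For small $\epsilon'$ and large $\Theta$, we therefore have $\pi+\operatorname{div}(\pi b)\ge\pi/4$.

**Multiplier.** Let $m=\pi^2\,\Psi(H-1)$. Then $m$ is tame, $mG=0$, and $|m_{\xi\xi}|\le C\sqrt m\le C\pi$. So all small $\beta>0$ are admissible.

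The set $B$ equals $\{H>\frac12\}\cap\operatorname{int}P$, where $H$ is a strictly concave quadratic, and $G>0$ exactly where $H<\frac12$. We have $H=0.8$ at the lowest type and $H<0$ where $y\ge-1$. Thus $B$ is cut off by an elliptic arc and contains a triangle at the lowest type. In this triangle the bunches run from one edge to the other. ∎
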